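# Two-sided residual bounds for transfer operators and the optimal rate for their pseudospectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residuals computed from snapshot data are used to decide which eigenvalues of a discretized transfer (Frobenius–Perron) operator can be trusted. The convergence theorem of Herwig, Colbrook, Junge, Koltai and Slipantschuk compares a kernel residual with the $L^2$ residual in one direction only, and without a rate. We show that the same residual approximates the $L^2$ residual from both sides, for a finite number $M$ of snapshots, if the kernel is a Gaussian of suitably shrinking width. For $C^{1,\alpha}$ maps of a closed manifold with bounded Koopman operator, the error for each candidate eigenpair decays like a power of $M$. If the nonperiodic points are dense, the computed $\epsilon$-pseudospectrum lies within Hausdorff distance $O((\log M)^{-2})$ of the true one. This controls spectral pollution and spectral invisibility together. A family of cellular flows shows that, on tori of dimension at least two, no algorithm achieves a better rate.

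## 1. Introduction

Let a map $S:\Omega\to\Omega$ define a discrete-time dynamical system, and suppose that $S$ is known only through snapshots
$$(x_i,y_i),\qquad y_i=S(x_i),\qquad i=1,\dots,M .$$
The system acts linearly on $L^2(\Omega)$ through the Koopman operator $\mathcal Kg=g\circ S$ and its adjoint $\mathcal L=\mathcal K^*$, the transfer operator. We want to recover from the snapshots the residuals $\|(\mathcal L-\lambda)h\|$, their infimum
$$\nu_{\mathcal L}(\lambda)=\inf_{\|h\|=1}\|(\mathcal L-\lambda)h\| ,$$
and the pseudospectra of $\mathcal L$. A discretization can fail by creating spectrum that is not there (*pollution*) or by missing spectrum that is (*invisibility*). Excluding both at a given resolution requires a two-sided error bound.

**Residual Methods.** Residual Dynamic Mode Decomposition (ResDMD) [11] computes the $L^2$ residuals of $\mathcal K$. It converges to the approximate point pseudospectrum from inside, but does not bound what a finite dictionary still misses. Colbrook, Mezić and Stepanenko [10] classify the number of limits that such computations need. Boullé, Colbrook and Conradie [5] treat transfer operators on reproducing kernel Hilbert spaces. They obtain one-sided verification and show that two-sided error control is impossible on their classes. Wormell [18] quantifies the sampling error of a data-driven matrix relative to its infinite-data limit.

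The closest work is that of Herwig et al. [14]. Building on [9, 17], they define a kernel residual $\operatorname{kres}(\lambda;r,M)$ for $\mathcal L$ on $L^2$, where $r$ is a compression rank. For a fixed Mercer kernel with dense native space and largest eigenvalue $\mu_1^2$, their main theorem [14, §3.4] gives
$$\lim_{r\to\infty}\lim_{M\to\infty}\operatorname{kres}(\lambda;r,M)\le\mu_1\,\nu_{\mathcal L}(\lambda),\tag{1.1}$$
together with a similar inequality for individual candidate eigenpairs. A candidate can thus be rejected, but never confirmed.

**Localization.** Two-sided pseudospectral enclosures are known for band operators when all their local patches are given [6, 7, 13]. We borrow the sine window that underlies the bounds in [6]. Approximate eigenfunctions supported along orbit segments go back to Mather [15]. The rotational symmetry and annular shape of the spectra of aperiodic weighted composition operators are also known [2, 3], and we include short proofs of the forms we need. The new step here is a quantitative localization that places near-minimizers inside the data-driven trial space.

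**Contributions of this Paper.** We first observe that the left side of (1.1) is always zero (Proposition 3.1). We then keep the residual of [14], but tie the kernel width and the rank to the data. Theorem 3.6 gives the following for $C^{1,\alpha}$ maps.

- *A sufficient as well as necessary test.* The computed residual of every candidate eigenpair equals its true $L^2$ residual up to a negative power of $M$.
- *A two-sided, finite-data form of (1.1).* For aperiodic maps, $\nu_{\mathcal L}^2$ is computed with error $O((\log M)^{-2})$, locally uniformly in $\lambda$.
- *The full pseudospectrum.* For aperiodic maps, each $\epsilon$-pseudospectrum is computed with Hausdorff error $O((\log M)^{-2})$.

The constants are uniform over the classes defined below. Theorem 4.1 shows that the last two rates are optimal on $\mathbb T^d$, $d\ge2$, among all algorithms, including adaptive and randomized ones. We know of no earlier uniform two-sided rate for $L^2$ pseudospectra computed from snapshots. For maps that are only measurable, Proposition 3.7 still replaces (1.1) by an equality.

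**Setting and Notation.** Throughout, $\Omega\subset\mathbb R^D$ is a compact connected smooth $d$-dimensional manifold without boundary, with normalized volume $m$ and Laplace–Beltrami operator $\Delta$. Unmarked norms and inner products refer to $L^2=L^2(m)$, and inner products are antilinear in the first argument. We assume that $\mathcal K$ is bounded, define $\nu_{\mathcal K}$ in the same way as $\nu_{\mathcal L}$, and put
$$\gamma(\lambda)=\|(\mathcal L-\lambda)^{-1}\|^{-1}=\min\{\nu_{\mathcal L}(\lambda),\nu_{\mathcal K}(\bar\lambda)\},\qquad \sigma_\epsilon(\mathcal L)=\{\lambda:\gamma(\lambda)\le\epsilon\},$$
with $\gamma=0$ on the spectrum. The Hausdorff distance is $d_H$.

For $0<\alpha\le1$ and $B\ge1$, let $\mathcal S(\alpha,B)$ consist of the $C^1$ maps such that, with $w=1/|\det DS|$,
$$\|DS(x)\|\le B,\qquad\|DS(x)^{-1}\|\le B,\qquad|\log w(x)-\log w(x')|\le B\operatorname{dist}(x,x')^\alpha .$$
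Every $C^{1,\alpha}$ map with bounded Koopman operator lies in such a class. Indeed, $m(Y)\le\|\mathcal K\|^2m(SY)$ for all balls $Y$, which forces $|\det DS|\ge\|\mathcal K\|^{-2}$.

A map in $\mathcal S(\alpha,B)$ is a covering with at most $B^d$ sheets. With $w_\ell=1/|\det DS^\ell|$ we have
$$\mathcal L^\ell f(y)=\sum_{S^\ell x=y}w_\ell(x)f(x),\qquad\|\mathcal K^\ell f\|^2=\int|f|^2\,\mathcal L^\ell1\,dm,\qquad\|\mathcal L\|\le B^d.\tag{1.2}$$

We call $S$ *aperiodic* if its nonperiodic points are dense. By Baire's theorem, this holds exactly when no iterate of $S$ is the identity on a nonempty open set. Examples are expanding maps, such as the Blaschke products in [14], and all real-analytic maps of infinite order.

## 2. Kernel Residuals from Snapshot Data

### 2.1. The Trial Space

Let $k$ be a continuous positive definite kernel with reproducing kernel Hilbert space $\mathcal H$, and write $k_x=k(\cdot,x)$. The data enter through the matrices
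$$\widehat G_{il}=\tfrac1Mk(x_i,x_l),\qquad\widehat A_{il}=\tfrac1Mk(y_i,x_l),\qquad\widehat J_{il}=\tfrac1Mk(y_i,y_l).$$
Let $\widetilde\Sigma^2=\operatorname{diag}(\sigma_1^2,\dots,\sigma_r^2)$ contain the $r$ largest eigenvalues of $\widehat G$, assumed positive. Let the columns of $\widetilde Q$ be corresponding orthonormal eigenvectors. The functions
$$\widetilde\psi_j=M^{-1/2}\sigma_j^{-2}\sum_{l}\widetilde Q_{lj}\,k_{x_l}$$
are eigenfunctions, with eigenvalues $\sigma_j^2$, of the operator $\mathcal C_Mf=\frac1M\sum_if(x_i)k_{x_i}$ on $\mathcal H$. They are orthonormal for the empirical norm
$$\|f\|_M^2=\tfrac1M\sum_i|f(x_i)|^2=\langle f,\mathcal C_Mf\rangle_{\mathcal H}.$$
The trial space is $V=\operatorname{span}\{\widetilde\psi_1,\dots,\widetilde\psi_r\}$.

### 2.2. The Two Residuals

For $0\ne h\in V$, set
$$\operatorname{kres}(\lambda,h)=\frac{\big\|\frac1M\sum_ih(x_i)(k_{y_i}-\lambda k_{x_i})\big\|_{\mathcal H}}{\|h\|_M},\qquad\operatorname{res}(\lambda,h)=\frac{\|h\circ S-\lambda h\|_M}{\|h\|_M}.$$
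Their minima over $h$ are denoted by $\operatorname{kres}(\lambda)=\operatorname{kres}(\lambda;r,M)$ and $\operatorname{res}(\lambda)$. Expanding $h$ in the basis $\widetilde\psi_j$ gives
$$\operatorname{kres}(\lambda)^2=\text{smallest eigenvalue of }\ \widetilde Q^*\big(\widehat J-\lambda\widehat A-\bar\lambda\widehat A^*+|\lambda|^2\widehat G\big)\widetilde Q,\tag{2.1}$$
$$\operatorname{res}(\lambda)=\text{smallest singular value of }\ \widehat A\widetilde Q\widetilde\Sigma^{-2}-\lambda\widetilde Q.\tag{2.2}$$
Formula (2.1) is the residual computed in [14, §3.5]. Formula (2.2) is the ResDMD residual of [11] on $V$.

## 3. A Two-Sided Residual Method

### 3.1. The Obstruction for a Fixed Kernel

**Proposition 3.1.** *For every kernel, map and data set,*
$$\operatorname{kres}(\lambda;r,M)^2\le\frac{(1+|\lambda|)^2}{r}\max_xk(x,x).$$

*Proof.* The matrix in parentheses in (2.1) is the Gram matrix of the vectors $M^{-1/2}(k_{y_i}-\lambda k_{x_i})$. It is positive semidefinite, with trace at most $(1+|\lambda|)^2\max_xk(x,x)$. The smallest eigenvalue of an $r\times r$ compression is at most this trace divided by $r$. ∎

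The left side of (1.1) therefore vanishes for every $\lambda$, even for $|\lambda|>\|\mathcal L\|$. In particular, the further assertion in [14, §3.4] that it is positive whenever $\nu_{\mathcal L}(\lambda)>0$ is incorrect: positivity for each $h$ does not survive the infimum. A two-sided result requires a kernel that changes with the resolution.

### 3.2. A Kernel of Shrinking Width

From now on we use the normalized Gaussian kernel and choose the rank by a threshold $\tau$:
$$k(x,y)=\frac{\operatorname{vol}(\Omega)}{(4\pi t)^{d/2}}\,e^{-|x-y|^2/4t},\qquad r=\#\{j:\sigma_j^2\ge1-\tau\}.\tag{3.1}$$
For small $t$, the integral operator of $k$ is close to $e^{t\Delta}$. The threshold retains only functions on which this operator is nearly the identity. We measure the deviation from the identity by
$$E(f)=\langle f,(I-e^{t\Delta})f\rangle\le\min\{\|f\|^2,\ t\|\nabla f\|^2\}.$$

The quality of the data is measured by the quadrature error
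$$\eta=\sup\Big|\frac1M\sum_iF(x_i)-\int F\,dm\Big|.$$
Here $F$ ranges over $\bar fg$, $\overline{\mathcal Kf}\,g$ and $\overline{\mathcal Kf}\,\mathcal Kg$, with $f,g$ in the unit ball of $\mathcal H$. Our only requirement on the data will be $\eta\le t$.

**Lemma 3.2.**

*(a) If the $x_i$ are independent with law $m$ and $t=M^{-1/(d+4)}$, then for large $M$*
$$\mathbb P(\eta>t)\le3\exp(-cM^{2/(d+4)}),$$
*where $c>0$ depends only on $\Omega$.*

*(b) If $S$ is $B$-Lipschitz and the nodes integrate all $1$-Lipschitz functions with error at most $t^{d+2}$, then $\eta\le t$ for $t\le t_0(\Omega,B)$.*

*Proof.* See Appendix A. ∎

### 3.3. Convergence Theorem

The proof uses three lemmas. The first compares the computed residuals with $L^2$ quantities and shows that $V$ approximates smooth functions.

**Lemma 3.3.** *Let $S$ be measurable with $\mathcal K$ bounded, let $\eta\le t\le\tau\le\frac14$, and let $|\lambda|\le R$. The following hold with constants depending only on $\Omega$, $R$ and a bound for $\|\mathcal K\|$.*

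*(a) Every $h\in V$ satisfies $E(h)\le C\tau\|h\|^2$.*

*(b) Every $h\in V$ with $\|h\|=1$ satisfies*
$$\operatorname{kres}(\lambda,h)^2=\|(\mathcal L-\lambda)h\|^2-E((\mathcal L-\lambda)h)+O(t),\qquad\operatorname{res}(\lambda,h)^2=\|(\mathcal K-\lambda)h\|^2+O(t).$$

*(c) For each $g\in H^1(\Omega)$ there is $h\in V$ with $\|g-h\|^2\le C(t/\tau)\|g\|_{H^1}^2$.*

*(d) If $S\in\mathcal S(\alpha,B)$, then $E(\mathcal Lf)\le C(E(f)+t^\alpha\|f\|^2)$ for all $f\in L^2$, where now $C=C(\Omega,\alpha,B)$.*

*Proof.* See Appendix A. ∎

Near-minimizers of $\|(\mathcal L-\lambda)h\|$ come with no a priori bound on their oscillation. The second lemma replaces them by chains of functions with controlled derivatives.

**Lemma 3.4.** *Let $S\in\mathcal S(\alpha,B)$, $\mathcal A\in\{\mathcal L,\mathcal K\}$, $|\lambda|\le R$ and $n\ge1$. There are $g_1,\dots,g_n\in C^1(\Omega)$ such that, with $g_0=g_{n+1}=0$,*
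$$\sum_j\|g_j\|^2=1,\qquad\sum_j\|g_j\|_{H^1}^2\le e^{C_0n},$$
$$\sum_{j=0}^n\|\mathcal Ag_{j+1}-\lambda g_j\|^2\le\nu_{\mathcal A}(\lambda)^2+\frac{C|\lambda|}{n^2}+Ce^{-n}.$$
*The constants depend only on $\Omega,\alpha,B,R$. If $S$ is aperiodic, then $\nu_{\mathcal A}(\lambda)$ depends only on $|\lambda|$.*

*Proof.* See Appendix B. ∎

A chain is turned into a single function by the identity
$$(\mathcal A-\lambda e^{i\theta})\sum_{j=1}^ne^{ij\theta}g_j=\sum_{j=0}^ne^{i(j+1)\theta}(\mathcal Ag_{j+1}-\lambda g_j).\tag{3.2}$$
Since this rotates $\lambda$, we minimize the residuals over circles:
$$\operatorname{kres}^\circ(\lambda)=\min_{|z|=|\lambda|}\operatorname{kres}(z),\qquad\operatorname{res}^\circ(\lambda)=\min_{|z|=|\lambda|}\operatorname{res}(z).$$
The computed pseudospectrum is
$$\Gamma_\epsilon=\{\lambda:\gamma_M(\lambda)\le\epsilon\},\qquad\gamma_M=\min\{\operatorname{kres}^\circ,\operatorname{res}^\circ\}.$$
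The third lemma converts errors in $\gamma$ into distances in the plane.

**Lemma 3.5.** *Let $S\in\mathcal S(\alpha,B)$ be aperiodic and $\epsilon>0$. There is $c=c(\epsilon,B,d)>0$ with the following property. If $\gamma(\lambda)\le2\epsilon$ and $0<s\le1$, then some $\lambda'$ with $|\lambda'-\lambda|\le s$ satisfies either $\gamma(\lambda')\le\epsilon/2$, or*
$$|\lambda'|\ge s\quad\text{and}\quad\gamma(\lambda')^2\le\gamma(\lambda)^2-cs|\lambda'|.$$

*Proof.* See Appendix C. ∎

**Theorem 3.6.** *There are $C,\beta,t_0>0$, depending only on $\Omega,\alpha,B,R$, with the following property. Let $S\in\mathcal S(\alpha,B)$, use (3.1) with $t\le t_0$ and $\tau=\sqrt t$, and suppose that $\eta\le t$.*

*(i) For all $|\lambda|\le R$ and $0\ne h\in V$,*
$$\left|\operatorname{kres}(\lambda,h)^2-\frac{\|(\mathcal L-\lambda)h\|^2}{\|h\|^2}\right|\le Ct^{\min\{\alpha,1/2\}}.$$

*(ii) If $S$ is aperiodic, then for all $|\lambda|\le R$,*
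$$-Ct^\beta\le\operatorname{kres}^\circ(\lambda)^2-\nu_{\mathcal L}(\lambda)^2\le\frac{C|\lambda|}{\log^2(1/t)}+Ct^\beta .$$
*The same bounds hold for $\operatorname{res}^\circ(\lambda)^2-\nu_{\mathcal K}(\lambda)^2$.*

*(iii) If $S$ is aperiodic and $\epsilon>0$, then, with $C$ and $t_0$ depending on $\epsilon$ in place of $R$,*
$$d_H\big(\Gamma_\epsilon,\sigma_\epsilon(\mathcal L)\big)\le\frac{C}{\log^2(1/t)}.$$

*In particular, for aperiodic $S$, independent samples from $m$, $t=M^{-1/(d+4)}$ and large $M$,*
$$d_H\big(\Gamma_\epsilon,\sigma_\epsilon(\mathcal L)\big)\le\frac{C}{(\log M)^2}$$
*with probability at least $1-3\exp(-cM^{2/(d+4)})$.*

*Proof.* (i) Let $\|h\|=1$. By Lemma 3.3(a) and (d),
$$E((\mathcal L-\lambda)h)\le2E(\mathcal Lh)+2R^2E(h)\le C(\sqrt t+t^\alpha).$$
Now apply Lemma 3.3(b).

(ii) If $|z|=|\lambda|$, then (i) and the last statement of Lemma 3.4 give
$$\operatorname{kres}(z)^2\ge\nu_{\mathcal L}(z)^2-Ct^{\min\{\alpha,1/2\}}=\nu_{\mathcal L}(\lambda)^2-Ct^{\min\{\alpha,1/2\}}.$$
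This is the lower bound.

For the upper bound, take the chain $g_j$ of Lemma 3.4 with $n=\lfloor\log(1/t)/(2C_0+4)\rfloor$. Lemma 3.3(c) provides $h_j\in V$, with $h_0=h_{n+1}=0$, such that
$$\sum_j\|h_j-g_j\|^2\le C\sqrt t\,e^{C_0n}\le Ce^{-2n}.$$
For small $t$ the $h_j$ are not all zero, and
$$\sum_{j=0}^n\|\mathcal Lh_{j+1}-\lambda h_j\|^2\le q\sum_j\|h_j\|^2,\qquad q=\nu_{\mathcal L}(\lambda)^2+\frac{C|\lambda|}{n^2}+Ce^{-n}.$$
Put $h_\theta=\sum_je^{ij\theta}h_j\in V$. By (3.2) and Parseval's identity,
$$\int_0^{2\pi}\|(\mathcal L-\lambda e^{i\theta})h_\theta\|^2\,d\theta\le q\int_0^{2\pi}\|h_\theta\|^2\,d\theta .$$
We have $h_\theta=0$ for at most finitely many $\theta\in[0,2\pi]$. Hence some $\theta$ satisfies $h_\theta\ne0$ and $\|(\mathcal L-\lambda e^{i\theta})h_\theta\|^2\le q\|h_\theta\|^2$. Part (i) then gives
$$\operatorname{kres}^\circ(\lambda)^2\le q+Ct^{\min\{\alpha,1/2\}}.$$
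Since $e^{-n}\le e\,t^{1/(2C_0+4)}$, the upper bound follows. The proof for $\mathcal K$ is the same, with Lemma 3.3(b) in place of (i).

(iii) For $h\in V$ we have $\|\mathcal C_Mh\|_{\mathcal H}^2\ge(1-\tau)\|h\|_M^2$. The triangle inequality and Lemma 3.3(b) at $\lambda=0$ therefore give $\gamma_M(\lambda)\ge|\lambda|/2-C$ for all $\lambda$. We can thus fix $R=R(\Omega,B,\epsilon)$ such that $\Gamma_\epsilon\cup\sigma_\epsilon(\mathcal L)\subset\{|\lambda|\le R-1\}$.

Let $\delta=1/\log^2(1/t)$. For small $t$, part (ii) yields
$$\gamma(z)^2-\delta^2\le\gamma_M(z)^2\le\gamma(z)^2+C_1\delta|z|+\delta^2\qquad(|z|\le R).\tag{3.3}$$
Take any $\lambda\in\Gamma_\epsilon\cup\sigma_\epsilon(\mathcal L)$. Then $\gamma(\lambda)^2\le\epsilon^2+\delta^2\le4\epsilon^2$. Apply Lemma 3.5 with $s=\delta\max\{1,(C_1+2)/c\}$. In its second alternative $|\lambda'|\ge\delta$, so
$$\gamma(\lambda')^2\le\epsilon^2+\delta^2-(C_1+2)\delta|\lambda'|\le\epsilon^2-C_1\delta|\lambda'|-\delta^2 .$$
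The final bound also holds in the first alternative once $t$ is small. By (3.3), $\lambda'\in\Gamma_\epsilon\cap\sigma_\epsilon(\mathcal L)$. Every point of either set is therefore within $s\le C\delta$ of the other.

The statement on random data follows from Lemma 3.2(a). ∎

With no regularity or aperiodicity, Lemma 3.3 still identifies the double limit.

**Proposition 3.7.** *Let $S$ be measurable with $\mathcal K$ bounded. Let $x_1,x_2,\dots$ be independent with law $m$, and take $t=M^{-1/(d+4)}$ and $\tau=\omega t$ with $\omega\ge1$. Almost surely, for every $\lambda$,*
$$\lim_{\omega\to\infty}\limsup_{M\to\infty}|\operatorname{kres}(\lambda)-\nu_{\mathcal L}(\lambda)|=0 .$$

*Proof.* By Lemma 3.2(a) and the Borel–Cantelli lemma, almost surely $\eta\le t$ for all large $M$. Let $P_\Lambda$ be the finite-rank spectral projection of $-\Delta$ onto $[0,\Lambda]$. If $h\in V$ is a unit vector and $t\Lambda\le1$, Lemma 3.3(a) gives
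$$\|(I-P_\Lambda)h\|^2\le\frac{2E(h)}{t\Lambda}\le\frac{C\omega}{\Lambda}.$$
Hence
$$E((\mathcal L-\lambda)h)^{1/2}\le C(\omega/\Lambda)^{1/2}+\|(I-e^{t\Delta})^{1/2}(\mathcal L-\lambda)P_\Lambda\|.$$
The last term tends to zero with $t$. Letting $M\to\infty$ and then $\Lambda\to\infty$ in Lemma 3.3(b), we obtain $\liminf_M\operatorname{kres}(\lambda)\ge\nu_{\mathcal L}(\lambda)$.

Conversely, let $g\in H^1$ with $\|g\|=1$. For large $\omega$, Lemma 3.3(b) and (c) give
$$\limsup_M\operatorname{kres}(\lambda)\le\|(\mathcal L-\lambda)g\|+C\omega^{-1/2}\|g\|_{H^1}.$$
Let $\omega\to\infty$ and use the density of $H^1$ in $L^2$. ∎

**Interpretation.** Part (i) of the theorem supplies the sufficient condition missing from [14]. If $\operatorname{kres}(\lambda,h)\le\epsilon$, then $h$ is an $L^2$ pseudoeigenfunction of $\mathcal L$ at level $(\epsilon^2+Ct^{\min\{\alpha,1/2\}})^{1/2}$. This holds even when $h$ is selected using the same snapshots.

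Confirming a candidate thus takes polynomially many snapshots in the inverse accuracy. The logarithm arises only in guaranteeing that nothing has been missed, and Section 4 shows that it is unavoidable. These statements concern $L^2$, where the pseudospectra of aperiodic maps are rotationally symmetric. They do not isolate the resonances that appear on spaces of smoother functions.

### 3.4. Computation

The procedure uses the same three matrices as [14] and needs neither $\alpha$ nor $B$.

**Algorithm 3.1** (two-sided kernel ResDMD for random snapshots).

1. Set $t=M^{-1/(d+4)}$ and form $\widehat G,\widehat A,\widehat J$ with the kernel (3.1).
2. Retain the eigenpairs of $\widehat G$ with eigenvalue at least $1-\sqrt t$.
3. For each radius of interest, minimize the two residuals given by (2.1) and (2.2) over the circle of that radius.
4. Return the circles on which the smaller minimum is at most $\epsilon$.

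Both residuals are Lipschitz in $\lambda$, uniformly in $t$. Using $\lceil1/t\rceil$ equally spaced angles in step 3 therefore changes their squares by $O(t)$ on bounded sets, and Theorem 3.6 remains valid.

## 4. Optimality of the Rate

In this section $\Omega=\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, embedded in $\mathbb R^{2d}$, with $d\ge2$. We make no optimality claim for $d=1$. An *algorithm* may evaluate $S$ exactly at $M$ points, chosen adaptively and at random, and may process the values in any measurable way.

**Theorem 4.1.** *Fix an integer $q\ge2$. There are $B,c>0$, depending only on $d$ and $q$, with the following property. Let $\mathcal D$ be the set of aperiodic $C^\infty$ diffeomorphisms in $\mathcal S(1,B)$ whose derivatives of orders $1,\dots,q$ are bounded by $B$. For each task below, all sufficiently large $M$, and every algorithm, some $S\in\mathcal D$ produces at least the stated error with probability at least $1/3$:*

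*(a) computing $\sigma_\epsilon(\mathcal L)$ for a given $\epsilon>0$: Hausdorff error $c/(\log M)^2$;*

*(b) computing $\nu_{\mathcal L}(\lambda)$ at a given $\lambda$ with $|\lambda|>1$: error $c/(\log M)^2$;*

*(c) computing $\nu_{\mathcal L}$ on $\{|\lambda|\le2\}$: uniform error $c/\log M$.*

All three bounds match Theorem 3.6. For (b), part (ii) gives the rate $(\log M)^{-2}$ wherever $\nu_{\mathcal L}(\lambda)$ is bounded away from zero. For (c), take square roots in part (ii).

The proof compares a map whose orbits stay in cells with a perturbation that has an orbit winding around the torus in time $O(\log M)$.

### 4.1. A Cellular Flow

For $0\le a\le1$, let $S_a$ be the time-one map of
$$\dot x=\sin x\cos y,\qquad\dot y=-(\cos x+a\sin x)\sin y,\tag{4.1}$$
with any remaining coordinates held fixed. The divergence of (4.1) is $-a\dot x$. This is a conformal Hamiltonian flow, and the link between winding and dissipation for such flows is studied in [1]. The map $S_a$ is real-analytic and has nonperiodic points on $\{y=0\}$, so it is aperiodic.

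**Lemma 4.2.** *For $S=S_a$ and $|\lambda|>1$,*
$$\gamma(\lambda)\ge e^{-\pi}(|\lambda|-1)\qquad\text{and}\qquad\gamma(\lambda)\ge|\lambda|-1-20a^2 .$$

*Proof.* Let $u\in[0,2\pi)$ be the representative of the coordinate $x$. The set $\{x=0\}$ is invariant, so Liouville's formula gives $w_\ell=\exp(a(u\circ S^\ell-u))$. Hence $\|\mathcal L^\ell\|\le e^\pi$ for all $\ell$, and the Neumann series gives the first bound.

For the second, write $\mathcal K=w^{1/2}U$ with $U$ unitary, and regard $u$ as a multiplication operator. We have $|u\circ S-u|\le1$ and $(u\circ S)U=Uu$. Expanding the exponential gives
$$\big\|\mathcal K-U-\tfrac a2[U,u]\big\|\le a^2/4 .$$
Let $\|f\|=1$, $W=e^{i\theta}U$, and $b=\|(W-I)f\|=\|(W^*-I)f\|$. Then
$$\operatorname{Re}\langle f,Wf\rangle=1-b^2/2,\qquad|\langle f,[W,u]f\rangle|=|\langle f,[W-I,u]f\rangle|\le4\pi b.$$
It follows that
$$\operatorname{Re}\langle f,e^{i\theta}\mathcal Kf\rangle\le1-\frac{b^2}2+2\pi ab+\frac{a^2}4\le1+\Big(2\pi^2+\frac14\Big)a^2\le1+20a^2 .$$
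Thus $\mathcal K$ and $\mathcal L$ have numerical radius at most $1+20a^2$. This bounds both $\nu_{\mathcal L}(\lambda)$ and $\nu_{\mathcal K}(\bar\lambda)$ from below as claimed. ∎

### 4.2. A Hidden Periodic Orbit

**Lemma 4.3.** *There is $B=B(d,q)$ such that, for large $M$, there are an integer $P\asymp\log M$ and $M^2$ pairwise disjoint closed sets with the following property. For each of these sets $Z$ and each $a\in[0,1]$, some $S'\in\mathcal D$ agrees with $S_a\in\mathcal D$ outside $Z$, and the spectral radius $\rho'$ of its transfer operator satisfies*
$$1+3a/P\le\rho'\le e^{a/2}(1+C/M).$$

*Proof.* All constants below are independent of $a$, and coordinates beyond the first two are set to zero along the orbits we construct.

*Step 1: a cycle of separatrices.* Let $\varphi(s)=2\arctan e^s$, so that $\varphi'=\sin\varphi=\operatorname{sech}s$ and $\cos\varphi=-\tanh s$. The curves
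$$e_1(s)=(\varphi(s),0),\qquad e_2(s)=(\pi,\varphi(s)),\qquad e_{i+2}=e_i+(\pi,\pi)$$
are trajectories of (4.1), and each ends where the next begins. On the torus $e_5=e_1$, and one circuit increases the lifted coordinate $x$ by $2\pi$.

For $p\in\{2+j/M^2:1\le j\le M^2\}$, let $Z_p$ be the union of the closed balls of radius $\varrho=c_0M^{-2}$ around $e_1(p),\dots,e_4(p)$. For small $c_0$, all these balls are pairwise disjoint. Fix $p$, and set
$$N=\lceil(4q+4)\log M\rceil,\qquad P=4(N+5).$$

*Step 2: passing a corner.* Between $e_1$ and $e_2$, use coordinates $(x,y)=(\varphi(\xi),\varphi(\zeta))$. Between $e_2$ and $e_3$, use $(x,y)=(\pi+\varphi(\zeta),\varphi(\xi))$. The flow becomes, respectively,
$$(\dot\xi,\dot\zeta)=(-\tanh\zeta,\ \tanh\xi-a\operatorname{sech}\xi),\qquad(\dot\xi,\dot\zeta)=(-\tanh\zeta+a\operatorname{sech}\zeta,\ \tanh\xi).$$
The other two corners are translates of these by $(\pi,\pi)$, which is a symmetry of (4.1). In the quadrant $\xi\ge2$, $\zeta\le-2$, both velocities lie in $[\frac12,2]$. The point with coordinates $(\xi,\zeta)$ is within $2e^\zeta$ of $e_i(\xi)$ and within $2e^{-\xi}$ of $e_{i+1}(\zeta)$.

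Start at $(p,\zeta_0)$ with $\zeta_0\le p-5$. The time needed to reach $\zeta=p-5$ depends continuously on $\zeta_0$, vanishes at $\zeta_0=p-5$, and is unbounded. Choose $\zeta_0$ so that it equals $N$, and call the starting point $z_i$. Then $\zeta_0\le-N/2$, and $\xi\ge N/2$ at time $N$. Following the flow for five more time units, we find that $z'_{i+1}:=S_a^{N+5}z_i$ satisfies
$$|z_i-e_i(p)|+|z'_{i+1}-e_{i+1}(p)|\le Ce^{-N/2}\le CM^{-2q-2}.$$
Indices are read modulo four on the torus.

For $1\le\ell\le N$, the point $S_a^\ell z_i$ has $\xi\ge p+\frac12$ and $\zeta\le-2$. For $N<\ell\le N+4$, it is within $Ce^{-N/2}$ of one of $e_{i+1}(p-4),\dots,e_{i+1}(p-1)$. All these intermediate points stay a fixed distance from $e_1(p),\dots,e_4(p)$, and so lie outside $Z_p$ for large $M$.

*Step 3: closing the orbit.* Let $\chi$ be smooth, supported in the unit ball, and equal to one on the ball of radius $\frac12$. Put
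$$v=\sum_{i=1}^4(z_i-z_i')\,\chi\Big(\frac{\cdot-e_i(p)}{\varrho}\Big),\qquad S^{(v)}=S_a\circ(\mathrm{id}+v).$$
Then $\|v\|_{C^q}\le CM^{-2}<1/M$. Hence $S^{(v)}$ is a diffeomorphism that satisfies the bounds defining $\mathcal D$, for a suitable $B$, and agrees with $S_a$ outside $Z_p$. Moreover,
$$z_i'+v(z_i')=z_i,\qquad Dv(z_i')=0 .\tag{4.2}$$
The four segments therefore form an orbit of $S^{(v)}$ that closes after $P$ steps.

Along this orbit, the flow increases $x$ by $2\pi+o(1)\ge6$, so $w_P\ge e^{6a}$ there. By (1.2) and the spectral radius formula, $\rho'\ge e^{3a/P}\ge1+3a/P$. The upper bound follows from $\rho'\le\max w^{1/2}$ and $|\dot x|\le1$.

*Step 4: aperiodicity.* The conclusions of Step 3 hold for every smooth $v$ that is supported in $Z_p$ and satisfies (4.2) and $\|v\|_{C^q}<1/M$. These fields form a nonempty open subset of a closed affine subspace of $C^\infty$, hence a Baire space.

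Fix a nonempty open set $O$ and $\ell\ge1$. The fields for which $(S^{(v)})^\ell=\mathrm{id}$ on $O$ form a closed set. We show that it has empty interior. For such a field, some orbit starting in $O$ enters the interior of $Z_p$, since otherwise $S_a^\ell=\mathrm{id}$ on $O$. Entering the interior is an open condition, so we may choose this periodic orbit to be different from the one through the $z_i'$.

Let $z$ be a point of that orbit in the interior of $Z_p$. An arbitrarily small change of $v$, supported near $z$, preserves $v(z)$ but alters $|\det DS^{(v)}(z)|$. The orbit is unchanged, while the Jacobian of the $\ell$th iterate along it is no longer one. This proves that the interior is empty.

Applying Baire's theorem over all $\ell$ and a countable base of sets $O$ gives an aperiodic $S'=S^{(v)}$. ∎

### 4.3. Proof of the Lower Bounds

*Proof of Theorem 4.1.* Take $a=1/(20P)$ for (a) and (b), and $a=1$ for (c). Run the algorithm on $S_a$. Its evaluation points meet at most $M$ of the $M^2$ sets in Lemma 4.3. Some set $Z$ is therefore met with probability at most $1/M$. Let $S'$ be the corresponding map and $\mathcal L'$ its transfer operator.

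With the same random choices, the outputs for $S_a$ and $S'$ coincide with probability at least $1-1/M$. For one of the two maps, the error is then at least half the distance between the two correct answers, with probability at least $(1-1/M)/2\ge1/3$. It remains to bound this distance.

The spectrum of $\mathcal L'$ is rotation invariant by Lemma 3.4, and boundary points of a spectrum are approximate eigenvalues. Thus
$$\nu_{\mathcal L'}(\lambda)\le|\lambda|-\rho'\qquad(|\lambda|\ge\rho').\tag{4.3}$$
For $a=1/(20P)$,
$$\rho'-(1+20a^2)\ge\frac{3a}{P}-20a^2=\frac1{10P^2}.$$
By Lemma 4.2, $\sigma_\epsilon(\mathcal L)$ lies in the disk of radius $1+20a^2+\epsilon$. By (4.3), $\sigma_\epsilon(\mathcal L')$ contains $\rho'+\epsilon$. This proves (a).

For fixed $|\lambda|>1$ we have $\rho'<|\lambda|$ once $M$ is large. The same estimates give $\nu_{\mathcal L}(\lambda)-\nu_{\mathcal L'}(\lambda)\ge1/(10P^2)$, which proves (b).

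For $a=1$ we have $\rho'<2$, $\nu_{\mathcal L'}(\rho')=0$ and $\nu_{\mathcal L}(\rho')\ge3e^{-\pi}/P$. This proves (c). ∎

**Remark 4.4.** If either aperiodicity or the Hölder bound is removed, the worst-case Hausdorff error of every algorithm stays bounded away from zero.

For aperiodicity, compare the identity with a volume-preserving twist that is supported in a tiny ball and rotates a smaller ball by a tiny irrational multiple of $\pi$. The ball can be chosen so that it is sampled with arbitrarily small probability. Both operators are unitary, and their spectra are $\{1\}$ and the unit circle. Related obstructions appear in [10].

For the Hölder bound, compare $S_0$ with $S_0\circ\Phi_\varrho$, where $\Phi_\varrho(z)=\varrho\Phi(z/\varrho)$ near the origin. Here $\Phi$ is a diffeomorphism of $\mathbb R^d$ that is the identity outside the unit ball, with $\Phi(0)=0$ and $D\Phi(0)=I/2$. The differentials and their inverses are bounded independently of $\varrho$. The two maps differ only on a punctured ball, which is sampled with probability tending to zero as $\varrho\to0$. Their spectral radii are $1$ and at least $2^{d/2}$. Aperiodicity can be arranged as in Step 4.

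## References

[1] S. Allais and M.-C. Arnaud, *The dynamics of conformal Hamiltonian flows: dissipativity and conservativity*, arXiv:2212.02283.

[2] A. Antonevich and A. Lebedev, *Functional Differential Equations I: C\*-Theory*, Longman, 1994.

[3] K. Bardadyn and B. K. Kwaśniewski, *Spectrum of weighted isometries: C\*-algebras, transfer operators and topological pressure*, arXiv:1911.04811.

[4] N. Berline, E. Getzler, and M. Vergne, *Heat Kernels and Dirac Operators*, Springer, 1992.

[5] N. Boullé, M. J. Colbrook, and G. Conradie, *Convergent methods for Koopman operators on reproducing kernel Hilbert spaces*, arXiv:2506.15782.

[6] S. N. Chandler-Wilde, R. Chonchaiya, and M. Lindner, *On spectral inclusion sets and computing the spectra and pseudospectra of bounded linear operators*, arXiv:2401.03984.

[7] S. N. Chandler-Wilde, M. Lindner, and C. Seifert, *Localisation of pseudospectra on discrete groups*, arXiv:2607.29354.

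[8] R. R. Coifman and S. Lafon, *Diffusion maps*, Appl. Comput. Harmon. Anal., 21 (2006), pp. 5–30.

[9] M. J. Colbrook, *Another look at residual dynamic mode decomposition in the regime of fewer snapshots than dictionary size*, arXiv:2403.05891.

[10] M. J. Colbrook, I. Mezić, and A. Stepanenko, *Adversarial dynamical systems characterize when data-driven learning succeeds or fails*, arXiv:2407.06312.

[11] M. J. Colbrook and A. Townsend, *Rigorous data-driven computation of spectral properties of Koopman operators for dynamical systems*, Comm. Pure Appl. Math., 77 (2024), pp. 221–283.

[12] J. Globevnik, *Norm-constant analytic functions and equivalent norms*, Illinois J. Math., 20 (1976), pp. 503–506.

[13] P. Hege, M. Moscolari, and S. Teufel, *Computing the spectrum and pseudospectrum of infinite-volume operators from local patches*, arXiv:2403.19055.

[14] A. Herwig, M. J. Colbrook, O. Junge, P. Koltai, and J. Slipantschuk, *Avoiding spectral pollution for transfer operators using residuals*, arXiv:2507.16915.

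[15] J. N. Mather, *Characterization of Anosov diffeomorphisms*, Indag. Math., 30 (1968), pp. 479–483.

[16] C. McDiarmid, *On the method of bounded differences*, in Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148–188.

[17] M. O. Williams, C. W. Rowley, and I. G. Kevrekidis, *A kernel-based method for data-driven Koopman spectral analysis*, J. Comput. Dyn., 2 (2015), pp. 247–265.

[18] C. Wormell, *Sampling pseudospectrum for data-driven matrices*, arXiv:2605.15234.

## Appendix A. Proofs of Lemmas 3.2 and 3.3

*Proof of Lemma 3.2.* Let $\kappa=k(x,x)=Ct^{-d/2}$.

(a) Each of the three errors defining $\eta$ is the operator norm of a centered average of $M$ independent rank-one operators on $\mathcal H$. Each of these operators has Hilbert–Schmidt norm $\kappa$. Let $X$ be the Hilbert–Schmidt norm of the centered average. For large $M$,
$$\mathbb EX\le\kappa/\sqrt M=Ct^2\le t/2.$$
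Changing one sample changes $X$ by at most $2\kappa/M$. The bounded differences inequality [16] gives
$$\mathbb P(X>\mathbb EX+t/2)\le\exp(-Mt^2/8\kappa^2)=\exp(-ct^{-2}).$$
Add the three probabilities.

(b) We have $\|k_x-k_y\|_{\mathcal H}^2\le\kappa|x-y|^2/2t$. Functions in the unit ball of $\mathcal H$ are therefore bounded by $\kappa^{1/2}$ and have Lipschitz constant at most $(\kappa/2t)^{1/2}$. Hence
$$\eta\le CB\kappa t^{-1/2}t^{d+2}\le CBt^2.\qquad∎$$

*Proof of Lemma 3.3.* Let $\iota:\mathcal H\to L^2$ be the inclusion. Put $\mathcal C=\iota^*\iota$ and $T=\iota\iota^*$, so that $T$ is the integral operator with kernel $k$. By assumption $\|\mathcal C_M-\mathcal C\|\le t$. We first verify the estimate
$$\|T-e^{t\Delta}\|\le Ct,\tag{A.1}$$
a version of the comparison underlying diffusion maps [8].

Write $\rho=\operatorname{dist}(x,y)$ and fix $N\ge d/2+1$. The short-time expansion of the heat kernel [4, Theorem 2.30] states that, uniformly in $x,y$,
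$$p_t(x,y)=\psi(\rho)(4\pi t)^{-d/2}e^{-\rho^2/4t}\sum_{j=0}^Nt^ju_j(x,y)+O(t).$$
Here $\psi$ is a cutoff equal to one near zero, the $u_j$ are smooth, and $u_0=1+O(\rho^2)$. On a compact embedded manifold, $c\rho\le|x-y|\le\rho$ and $\rho^2-|x-y|^2\le C\rho^4$. Therefore
$$|k(x,y)-\operatorname{vol}(\Omega)p_t(x,y)|\le Ct^{-d/2}e^{-c\rho^2/t}\big(t+\rho^2+\rho^4/t\big)+Ct .$$
The right side has integral $O(t)$ in either variable, and Schur's test gives (A.1).

(a) For $h\in V$,
$$\|h\|^2\ge\|h\|_M^2-t\|h\|_{\mathcal H}^2\ge(1-2\tau)\|h\|_{\mathcal H}^2\ge\tfrac12\|h\|_{\mathcal H}^2.\tag{A.2}$$
For $h\ne0$, the Cauchy–Schwarz inequality gives
$$\langle h,Th\rangle=\|\mathcal Ch\|_{\mathcal H}^2\ge\frac{\|h\|^4}{\|h\|_{\mathcal H}^2}\ge(1-2\tau)\|h\|^2.$$
Now use (A.1) and $t\le\tau$.

(b) Let $\|h\|=1$. By (A.2), $\|h\|_{\mathcal H}^2\le2$ and $|\|h\|_M^2-1|\le2t\le\frac12$. The numerator of $\operatorname{kres}(\lambda,h)$ equals
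$$\sup_{\|f\|_{\mathcal H}\le1}\Big|\frac1M\sum_i\big(\overline{f(y_i)}-\lambda\overline{f(x_i)}\big)h(x_i)\Big|=\sup_{\|f\|_{\mathcal H}\le1}|\langle f,(\mathcal L-\lambda)h\rangle|+O(t).$$
With $\phi=(\mathcal L-\lambda)h$, the square of the last supremum is
$$\|\iota^*\phi\|_{\mathcal H}^2=\langle\phi,T\phi\rangle=\|\phi\|^2-E(\phi)+O(t).$$
This proves the first formula. The second follows by expanding $\|\mathcal Kh-\lambda h\|_M^2$ and using $\eta\le t$.

(c) Let $f=\iota^*g$, and let $h$ be its $\mathcal H$-orthogonal projection onto $V$. By (A.1), $\mathcal C_M\le(1+C't)I$ for some constant $C'$. On $V^\perp$ we have $\mathcal C_M\le(1-\tau)I$. Therefore
$$\tau\|f-h\|_{\mathcal H}^2\le\langle f,((1+C't)I-\mathcal C_M)f\rangle_{\mathcal H}\le\langle g,(T-T^2)g\rangle+Ct\|g\|^2 .$$
Since $T-T^2\le I-T$, the right side is at most $E(g)+Ct\|g\|^2\le Ct\|g\|_{H^1}^2$. Finally, $\|\iota\|\le C$ and
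$$\|g-\iota f\|=\|g-Tg\|\le E(g)^{1/2}+Ct\|g\|.$$
The triangle inequality proves (c).

(d) Split $f=f_0+f_1$, where $f_1$ is the spectral projection of $f$ onto $\{-t\Delta\le1\}$. Since $\min\{1,s\}\le2(1-e^{-s})$ for $s\ge0$,
$$\|f_0\|^2+t\|\nabla f_1\|^2\le2E(f).$$
Let $C_w$ be an $\alpha$-Hölder constant of $w$, and define
$$\widetilde w(x)=\inf_z\big(w(z)+C_wt^{(\alpha-1)/2}\operatorname{dist}(x,z)\big).$$
Then $0\le\widetilde w\le w\le\widetilde w+Ct^{\alpha/2}$ and $\operatorname{Lip}(\widetilde w)\le Ct^{(\alpha-1)/2}$.

The operator $\mathcal L_0u(y)=\sum_{Sx=y}u(x)=\mathcal L(u/w)(y)$ is bounded on $L^2$ and satisfies $|\nabla\mathcal L_0u|\le B\mathcal L_0|\nabla u|$. Write
$$\mathcal Lf=\mathcal Lf_0+\mathcal L_0((w-\widetilde w)f_1)+\mathcal L_0(\widetilde wf_1).$$
Estimate the seminorm $E^{1/2}$ by the $L^2$ norm on the first two terms, and by $\sqrt t\,\|\nabla\cdot\|$ on the third. This gives
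$$E(\mathcal Lf)^{1/2}\le C\big(\|f_0\|+t^{\alpha/2}\|f_1\|+\sqrt t\,\|\nabla f_1\|\big),$$
which proves (d). ∎

## Appendix B. Proof of Lemma 3.4

*Step 1: a chain without derivative bounds.* Choose a continuous $f$ with $\|f\|=1$ and $\|(\mathcal A-\lambda)f\|^2<\nu_{\mathcal A}(\lambda)^2+e^{-n}$. Put
$$c_j=\sqrt{\tfrac2{n+1}}\sin\tfrac{\pi j}{n+1},\qquad f_j=c_jf\quad(0\le j\le n+1),\qquad b_j=\mathcal Af_{j+1}-\lambda f_j\quad(0\le j\le n).$$
All these functions are continuous. Since $\sum_jc_j^2=1$ and $\sum_jc_jc_{j+1}=\cos\frac\pi{n+1}$,
$$\sum_j\|b_j\|^2=\|(\mathcal A-\lambda)f\|^2+2\Big(1-\cos\frac\pi{n+1}\Big)\operatorname{Re}\langle\mathcal Af,\lambda f\rangle<q,$$
where
$$q=\nu_{\mathcal A}(\lambda)^2+e^{-n}+\pi^2B^d|\lambda|/n^2.$$

*Step 2: selecting one tree of preimages.* For $0\le j\le n$, define the depth $\ell(j)=j$ if $\mathcal A=\mathcal L$, and $\ell(j)=n-j$ if $\mathcal A=\mathcal K$. Consider the continuous nonnegative functions
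$$X=\sum_{j=0}^n\mathcal L^{\ell(j)}|f_j|^2,\qquad Y=\sum_{j=0}^n\mathcal L^{\ell(j)}|b_j|^2 .$$
Because $\mathcal L$ preserves integrals, $\int Y\,dm<q\int X\,dm$. The open set $O=\{Y<qX\}$ is therefore nonempty. Fix $y_0\in O$, and note that $X(y_0)>0$.

*Step 3: extending from the tree.* Let $U$ be the geodesic ball of radius $\varrho$ around $y_0$, where $\varrho$ is smaller than half the injectivity radius and satisfies
$$nB(B^n\varrho)^\alpha\le\vartheta:=e^{-n}.$$
The choice $\varrho=e^{-C'n}$ is admissible for a suitable $C'=C'(\Omega,\alpha,B)$.

For $0\le\ell\le n$, the covering $S^\ell$ maps each component of $S^{-\ell}U$ diffeomorphically onto $U$. Let $\pi_\ell(x)$ be the preimage of $y_0$ in the component containing $x$. Then $S\circ\pi_{\ell+1}=\pi_\ell\circ S$. Lifting a radial geodesic shows that $\operatorname{dist}(x,\pi_\ell x)\le B^\ell\varrho$. The Hölder condition gives, for $1\le\ell\le n$,
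$$\Big|\log\frac{w(x)}{w(\pi_\ell x)}\Big|\le\vartheta,\qquad\Big|\log\frac{w_\ell(x)}{w_\ell(\pi_\ell x)}\Big|\le\vartheta.\tag{B.1}$$

Choose $\chi\in C_c^\infty(U)$ with $\|\chi\|=1$ and $\|\nabla\chi\|\le C/\varrho$. For continuous $u$, define
$$F_\ell u=(\chi\circ S^\ell)\,(u\circ\pi_\ell)\quad\text{on }S^{-\ell}U,$$
and extend by zero. The second factor is locally constant, so $F_\ell u\in C^1$. Changing variables on each component and using (B.1), we get
$$e^{-\vartheta}(\mathcal L^\ell|u|^2)(y_0)\le\|F_\ell u\|^2\le e^{\vartheta}(\mathcal L^\ell|u|^2)(y_0),\qquad\|\nabla F_\ell u\|\le\frac{CB^n}{\varrho}\|F_\ell u\|.\tag{B.2}$$

For $\ell<n$ we have $\mathcal KF_\ell=F_{\ell+1}\mathcal K$. For the transfer operator, let $z\in S^{-\ell}U$. The map $\pi_{\ell+1}$ is a bijection from $S^{-1}z$ onto $S^{-1}(\pi_\ell z)$, so
$$(\mathcal LF_{\ell+1}u-F_\ell\mathcal Lu)(z)=\sum_{Sx=z}\big(w(x)-w(\pi_{\ell+1}x)\big)(F_{\ell+1}u)(x).$$
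By (B.1), the modulus of the right side is at most $(e^\vartheta-1)\mathcal L|F_{\ell+1}u|(z)$. Both terms on the left vanish outside $S^{-\ell}U$. Hence
$$\|\mathcal LF_{\ell+1}u-F_\ell\mathcal Lu\|\le C\vartheta\|F_{\ell+1}u\|.\tag{B.3}$$

*Step 4: the localized chain.* Put $g_j=F_{\ell(j)}f_j$ for $0\le j\le n$, and $g_{n+1}=0$. If $\mathcal A=\mathcal K$, then $\mathcal Ag_{j+1}-\lambda g_j=F_{\ell(j)}b_j$. If $\mathcal A=\mathcal L$, the same holds up to an error of norm at most $C\vartheta\|g_{j+1}\|$, by (B.3).

By (B.2), $\sum_j\|g_j\|^2\ge e^{-\vartheta}X(y_0)>0$ and
$$\sum_j\|F_{\ell(j)}b_j\|^2\le e^\vartheta Y(y_0)\le e^{2\vartheta}q\sum_j\|g_j\|^2.$$
Since $q\le C$, it follows that
$$\sum_{j=0}^n\|\mathcal Ag_{j+1}-\lambda g_j\|^2\le(q+Ce^{-n})\sum_j\|g_j\|^2.\tag{B.4}$$
Take $\varrho=e^{-C'n}$ and normalize the chain. The gradient bound in (B.2) then gives $\sum_j\|g_j\|_{H^1}^2\le e^{C_0n}$. This proves the first statement.

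*Step 5: rotational symmetry.* If $S$ is aperiodic, choose $y_0\in O$ nonperiodic. Inequality (B.4) holds for every admissible $\varrho$. For small enough $\varrho$, the sets $S^{-\ell}U$, $0\le\ell\le n$, are pairwise disjoint. Both $g_j$ and $\mathcal Ag_{j+1}-\lambda g_j$ are supported in $S^{-\ell(j)}U$, so each of the two sums in (3.2) is orthogonal. Thus, for every $\theta$,
$$\nu_{\mathcal A}(\lambda e^{i\theta})^2\le q+Ce^{-n}.$$
Letting $n\to\infty$ gives $\nu_{\mathcal A}(\lambda e^{i\theta})\le\nu_{\mathcal A}(\lambda)$. Exchanging the two points gives equality. ∎

## Appendix C. Proof of Lemma 3.5

*Step 1: the spectrum is an annulus or a disk* (compare [2, 3]). By Lemma 3.4, $\gamma$ is radial, so $\sigma(\mathcal L)=\sigma(\mathcal K)$ is rotation invariant. Suppose that a circle $|z|=\rho$ in the resolvent set has spectrum on both sides. Let $P_-$ and $P_+$ be the Riesz projections of $\mathcal K$ for the inner and outer parts. There are $\rho_-<\rho<\rho_+$ such that, for all $\ell$ and $f$,
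$$\|\mathcal K^\ell P_-f\|\le C\rho_-^\ell\|P_-f\|,\qquad\|\mathcal K^\ell P_+f\|\ge c\rho_+^\ell\|P_+f\|.$$
Consequently, $\operatorname{ran}P_-=\{f:\rho^{-\ell}\|\mathcal K^\ell f\|\to0\}$.

This closed subspace is invariant under multiplication by bounded functions. It therefore equals $L^2(Y)$ for a measurable set $Y$, and $0<m(Y)<1$. If $f$ vanishes on $Y$, then $\|P_+f\|=\|f-P_-f\|\ge\|f\|$, and hence
$$\|\mathcal K^\ell f\|\ge\|P_+\|^{-1}\|\mathcal K^\ell P_+f\|\ge c'\rho_+^\ell\|f\|.$$
By (1.2), $\mathcal L^\ell1\le C^2\rho_-^{2\ell}$ almost everywhere on $Y$, and $\mathcal L^\ell1\ge c'^2\rho_+^{2\ell}$ almost everywhere off $Y$. For large $\ell$ this is impossible, because $\mathcal L^\ell1$ is continuous and $\Omega$ is connected.

Since $\mathcal K1=1$, we conclude that
$$\sigma(\mathcal L)=\{r_-\le|z|\le r_+\},\qquad0\le r_-\le1\le r_+ .$$

*Step 2: moving toward the spectrum.* By symmetry, take $\lambda=\rho\ge0$. The assumption $\gamma(\rho)\le2\epsilon$ gives $\rho\le B^d+2\epsilon$. The number $\Lambda=2B^d+2\epsilon+1$ thus bounds both $|z|$ and $\|\mathcal L-z\|$ for $|z|\le\rho+s$.

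Suppose that the first alternative of the lemma fails. Then $\gamma>\epsilon/2$ on the closed disk of radius $s$ around $\rho$, so this disk lies in one component of the resolvent set. Write $\mathcal R(z)=(\mathcal L-z)^{-1}$.

In the outer component, take $\lambda'=\rho'=\rho-s$, which satisfies $\rho'>r_+\ge1\ge s$. The function $z\mathcal R(z)$ is holomorphic for $|z|>r_+$, including at infinity. The maximum principle gives $\gamma(\rho')/\rho'\le\gamma(\rho)/\rho$. Hence
$$\gamma(\rho)^2-\gamma(\rho')^2\ge\gamma(\rho)^2\,\frac{\rho^2-\rho'^2}{\rho^2}\ge\frac{\epsilon^2}{4\Lambda^2}\,s\rho' .$$

In the inner component, take $\lambda'=\rho'=\rho+s$, which satisfies $s\le\rho'<r_-$. We use a quantitative form of the fact that a Hilbert space resolvent norm cannot be locally constant; compare [12]. For a unit vector $u$ and $|z|\le\rho'$, the Laplacian of $z\mapsto\|\mathcal R(z)u\|^2$ is
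$$4\|\mathcal R(z)^2u\|^2\ge4\Lambda^{-4}.$$
Thus $\|\mathcal R(z)u\|^2-\Lambda^{-4}|z|^2$ is subharmonic on that disk. Apply the maximum principle, use that $\gamma$ is radial, and take the supremum over $u$. This gives
$$\gamma(\rho')^{-2}-\gamma(\rho)^{-2}\ge\Lambda^{-4}(\rho'^2-\rho^2)\ge\Lambda^{-4}s\rho' .$$
Multiplying by $\gamma(\rho)^2\gamma(\rho')^2\ge(\epsilon/2)^4$ yields
$$\gamma(\rho)^2-\gamma(\rho')^2\ge\Big(\frac{\epsilon}{2\Lambda}\Big)^4s\rho'.$$
The second alternative therefore holds in both cases with $c=(\epsilon/2\Lambda)^4$. ∎
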